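# A short proof of consistency and asymptotic normality for weighted likelihood fitting of wrapped models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agostinelli, Greco and Saraceno (2024) state that the weighted likelihood estimator for data on a $p$-torus is unique, strongly consistent and asymptotically efficient at the model. We give a short, self-contained proof. Near the true parameter the weights differ from one only at second order, so the ordinary score is the only function that has to be expanded. Monotonicity of the estimating equations, used at one test point, then gives an almost sure linear representation of the estimator. Consistency and asymptotic normality both follow from it. Several of the original assumptions are not needed.

## 1 Introduction

Vectors of angles, such as the torsion angles of a protein, are points on a torus $\mathbb T^p$. A common way to model them is to reduce a Euclidean random vector modulo $2\pi$, which gives the wrapped distributions (Mardia and Jupp, 2000). Maximum likelihood fits of these models are sensitive to outliers. The weighted likelihood method of Markatou et al. (1998) limits this effect by giving small weight to observations at which a kernel density estimate disagrees with the model.

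Agostinelli, Greco and Saraceno (2024), hereafter AGS, develop this method for wrapped elliptical models. Their main theoretical result has two parts: uniqueness and strong consistency of the estimator (Theorem 1), and asymptotic normality with the efficient covariance matrix (Theorem 2). We use the numbering of their arXiv version.

The proof in AGS has four stages. It first establishes uniform convergence of the residuals, the weights and the derivatives of the weights. It then proves consistency of an auxiliary estimator built from the limiting weights, and transfers this to the actual estimator. Finally, it expands the weighted equations to second order. For other types of residuals, Majumder et al. (2021) and Agostinelli et al. (2025) also control the weighted equations together with their first two derivatives.

This paper obtains both theorems from one first order expansion of the unweighted score. It needs no auxiliary estimator, no bound on a derivative of the weights and no separate consistency argument. The probabilistic tools are Hoeffding's inequality, the Borel–Cantelli lemma, the strong law and the central limit theorem. The argument also fills a gap. AGS show that the weighted and unweighted average scores at the true parameter differ by $o(1)$, whereas their Theorem 2 requires $o_p(n^{-1/2})$. Lemma 2 below gives this rate.

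The ingredients have earlier sources. Flatness of the weight function at zero is the known reason for the efficiency of these estimators (Lindsay, 1994; Markatou et al., 1998). Our test point argument adapts Lemma 2 of Hjort and Pollard (1993) from convex criteria to monotone equations, through an inequality familiar from Minty (1962). Brown (1985) and Ritov (1987) give related results for monotone equations. The use of exponential bounds on a grid together with monotonicity goes back to Bahadur (1966); see also Niemiro (1992). Our contribution is to combine these devices into a direct proof.

Section 2 fixes the conditions on the likelihood, and Section 3 defines the estimator. The proof is in Section 4.1. Section 4.2 treats equations with several roots, and the Appendix shows that a solution exists.

## 2 Maximum likelihood estimation

Let $Y,Y_1,Y_2,\ldots$ be i.i.d. with density $m(y;\theta_0)$. For torus data, $m$ is the wrapped density and $\theta=(\mu,\Sigma)$, but the proofs are valid on any sample space. The parameter space $\Theta\subseteq\mathbb R^q$ is convex and contains a closed ball $N$ of positive radius centered at $\theta_0$. We write $u(y;\theta)=\nabla_\theta\log m(y;\theta)$ for the score and $\dot u$ for its Jacobian. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $P_n\varphi=n^{-1}\sum_{i=1}^n\varphi(Y_i)$.

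AGS assume throughout the usual regularity conditions for the maximum likelihood estimator, without listing them. We need the following.

**(R)** For each $y$, the function $\log m(y;\cdot)$ is twice differentiable on $N$, and
$$
|u(y;\theta)|+|\dot u(y;\theta)|\le M(y)\quad(\theta\in N),\qquad \mathbb E M(Y)<\infty .
$$
Moreover, $\mathbb E u(Y;\theta_0)=0$, and the information matrix
$$
I=-\mathbb E\dot u(Y;\theta_0)=\mathbb E\,u(Y;\theta_0)u(Y;\theta_0)^\top
$$
is positive definite.

The classical conditions, in which third derivatives are dominated (Lehmann and Casella, 1998, Section 6.5), imply (R) by the mean value theorem.

Define
$$
z_n=I^{-1}P_nu(\cdot\,;\theta_0),\qquad \rho_n=|z_n|+n^{-1/2}.
$$
By the strong law and the central limit theorem,
$$
\rho_n\xrightarrow{a.s.}0,\qquad \sqrt n\,z_n\xrightarrow{d}\mathcal N(0,I^{-1}),\qquad \sqrt n\,\rho_n=O_p(1). \tag{1}
$$

## 3 Robust fitting based on Pearson residuals

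Let $k_\theta(y,s)$ be a nonnegative measurable kernel that does not depend on $n$. The density estimate, the smoothed model and the Pearson residual are
$$
\hat f_n(y;\theta)=\frac1n\sum_{j=1}^nk_\theta(y,Y_j),\qquad
\hat m(y;\theta)=\int k_\theta(y,s)\,m(s;\theta)\,ds,\qquad
\delta_n(y;\theta)=\frac{\hat f_n(y;\theta)}{\hat m(y;\theta)}-1 .
$$

The three weighting schemes in Section 5.1 of AGS have $k_\theta(y,s)=K_H(T_\theta(y)-T_\theta(s))$, where $K_H$ is a kernel with fixed bandwidth matrix $H$:

- for residuals on the torus, $T_\theta(y)=y$;
- for unwrapped data, $T_\theta(y)$ is the representative $x_\theta(y)$ of $y$ in $\mu+(-\pi,\pi]^p$;
- for distances, $T_\theta(y)=(x_\theta(y)-\mu)^\top\Sigma^{-1}(x_\theta(y)-\mu)$.

We require no smoothness of $k_\theta$ in $\theta$, so the three cases are treated together.

Given a residual adjustment function $A$, the weight function is
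$$
w(\delta)=\min\left\{1,\frac{[A(\delta)+1]^+}{\delta+1}\right\},\qquad \delta>-1,
$$
with any value in $[0,1]$ at $\delta=-1$. Put $\Psi_n(y;\theta)=w(\delta_n(y;\theta))\,u(y;\theta)$. The weighted likelihood estimator $\hat\theta_n$ solves
$$
G_n(\theta):=\frac1n\sum_{i=1}^n\Psi_n(Y_i;\theta)=0 . \tag{2}
$$

## 4 Properties

We translate the parameter so that $\theta_0=0$. Let $\Gamma_n=N\cap n^{-1}\mathbb Z^q$, a grid with $O(n^q)$ points. The letter $C$ denotes nonrandom constants that may change from line to line.

### 4.1 Asymptotic behavior at the model

The first lemma bounds the amount of down-weighting near the true parameter.

**Lemma 1.** *Suppose that (i) $k_\theta\le b<\infty$ for all $\theta\in N$; (ii) the data follow the model at $\theta_0$ and (R) holds; (iii) $\hat m(y;\theta)\ge c>0$ for all $y$ and all $\theta\in N$; (iv) $A(0)=0$, $A'(0)=1$ and $A''$ is bounded near zero. Then almost surely, for all large $n$,*
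$$
0\le 1-w(\delta_n(Y_i;t))\le C\,(|t|^2+n^{-2/3})\qquad\text{for all } i\le n,\ t\in\Gamma_n .
$$

*Proof.* By (iv), $(A(\delta)+1)/(\delta+1)=1+O(\delta^2)$ as $\delta\to0$. Since $0\le w\le1$ everywhere,
$$
0\le 1-w(\delta)\le C\delta^2\qquad\text{for all }\delta\ge-1 . \tag{3}
$$

To bound the residual, we compare both $\hat m$ and $\hat f_n$ with $g(y;t)=\mathbb E k_t(y,Y)$. For $t\in N$, (R) gives $|\log m(s;t)-\log m(s;0)|\le M(s)|t|$. As $1-e^x\le|x|$, it follows that $m(s;0)-m(s;t)\le m(s;0)M(s)|t|$. Both densities integrate to one, so
$$
|g(y;t)-\hat m(y;t)|\le 2b\int[m(s;0)-m(s;t)]^+ds\le 2b\,|t|\,\mathbb E M(Y). \tag{4}
$$

Hoeffding's (1963) inequality states that a sum $S$ of at most $n$ independent variables with values in $[0,b]$ satisfies $\Pr(|S-\mathbb ES|>x)\le2\exp\{-2x^2/(nb^2)\}$. Conditionally on $Y_i$, apply it with $x=n^{2/3}$ to the variables $k_t(Y_i,Y_j)$, $j\ne i$, which have mean $g(Y_i;t)$. The term $j=i$ differs from this mean by at most $b$. Hence
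$$
|\hat f_n(Y_i;t)-g(Y_i;t)|\le n^{-1/3}+b/n, \tag{5}
$$
except with probability at most $2\exp(-2n^{1/3}/b^2)$. There are $O(n^{q+1})$ pairs $(i,t)$ with $i\le n$ and $t\in\Gamma_n$. By the Borel–Cantelli lemma, almost surely (5) holds for all of them when $n$ is large.

Now (4), (5) and (iii) give $|\delta_n(Y_i;t)|\le C(|t|+n^{-1/3})$, and (3) completes the proof. ∎

**Lemma 2.** *Under the conditions of Lemma 1, the following holds almost surely. For every sequence $t_n\in\Gamma_n$ with $t_n\to0$,*
$$
G_n(t_n)=I\,(z_n-t_n)+o(|t_n|+n^{-1/2}). \tag{6}
$$

*Proof.* By Lemma 1 and the strong law for $M$, for large $n$,
$$
|G_n(t_n)-P_nu(\cdot\,;t_n)|\le C(|t_n|^2+n^{-2/3})\,P_nM=o(|t_n|+n^{-1/2}).
$$
It remains to expand the ordinary score. Let
$$
R_\ell(y)=\sup_{t\in N,\ 0<|t|\le1/\ell}\frac{|u(y;t)-u(y;0)-\dot u(y;0)\,t|}{|t|}.
$$
We have $R_\ell\le2M$ and $R_\ell\to0$ pointwise, so $\mathbb ER_\ell(Y)\to0$ as $\ell\to\infty$. By the strong law, $P_n\dot u(\cdot\,;0)\to-I$, and $P_nR_\ell\to\mathbb ER_\ell(Y)$ for every integer $\ell\ge1$. For each $\ell$ we eventually have $|t_n|\le1/\ell$, and therefore
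$$
P_nu(\cdot\,;t_n)=Iz_n-It_n+o(|t_n|).
$$
Only countably many null sets have been excluded, and none depends on the sequence $t_n$. ∎

In particular, $t_n$ may be chosen after seeing the data. The lemma also applies along subsequences, by taking $t_n=0$ at the other indices.

**Theorem 1 (Consistency).** *In addition to the conditions of Lemma 1, let $\Psi_n(y;\cdot)$ be differentiable on $\Theta$ with negative definite Jacobian, that is, $v^\top\dot\Psi_n(y;\theta)v<0$ for $v\ne0$. Then:*

*i. for each $n$, equation (2) has at most one solution;*

*ii. almost surely, the solutions satisfy*
$$
\hat\theta_n-\theta_0=z_n+o(\rho_n), \tag{7}
$$
*and in particular $\hat\theta_n\to\theta_0$.*

*Proof.* For distinct $\theta,t\in\Theta$, the function $s\mapsto(\theta-t)^\top G_n(t+s(\theta-t))$ has negative derivative on $[0,1]$. Thus
$$
(\theta-t)^\top\{G_n(\theta)-G_n(t)\}<0 . \tag{8}
$$
This proves part i. Taking $\theta=\hat\theta_n$ also gives
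$$
(\hat\theta_n-t)^\top G_n(t)\ge0\qquad\text{for all }t\in N. \tag{9}
$$

Fix a sample path on which $\rho_n\to0$ and Lemma 2 holds. Suppose that (7) fails. Then, for some $\varepsilon>0$, we have $|\hat\theta_n-z_n|\ge2\varepsilon\rho_n$ along a subsequence. Along it, let $v_n$ be the unit vector in the direction of $\hat\theta_n-z_n$, and let $t_n$ be a point of $n^{-1}\mathbb Z^q$ nearest to
$$
z_n+\varepsilon\rho_nv_n .
$$
The rounding error is $O(1/n)=o(\rho_n)$. Also $|t_n|=O(\rho_n)\to0$, so $t_n\in\Gamma_n$ for large $n$. Put $d_n=|\hat\theta_n-z_n|-\varepsilon\rho_n\ge\varepsilon\rho_n$. By the choice of $t_n$ and by (6),
$$
\hat\theta_n-t_n=d_n\{v_n+o(1)\},\qquad G_n(t_n)=-\varepsilon\rho_n\{Iv_n+o(1)\}.
$$
The inner product of these two vectors is $-\varepsilon\rho_nd_n\{v_n^\top Iv_n+o(1)\}$. Since $I$ is positive definite, this is negative for large $n$, which contradicts (9). Hence (7) holds. Consistency follows from $|z_n|\le\rho_n\to0$. ∎

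As in AGS, part ii concerns a given sequence of solutions. The Appendix shows that, almost surely, a solution exists for all large $n$.

**Theorem 2 (Asymptotic distribution).** *Under the conditions of Theorem 1,*
$$
\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,I^{-1}).
$$

*Proof.* By (7) and (1), $\sqrt n(\hat\theta_n-\theta_0)=\sqrt n\,z_n+o_p(1)$, and $\sqrt n\,z_n$ has the stated limit. ∎

AGS write the limiting covariance as the inverse of $\mathbb E\,\Psi(Y;\theta_0)\Psi(Y;\theta_0)^\top$, where $\Psi$ is the population version of $\Psi_n$. The population residual vanishes at $\theta_0$, so $\Psi(\cdot\,;\theta_0)=u(\cdot\,;\theta_0)$ and the two expressions agree.

**Remark 1.** Conditions (i)–(iv) correspond to those of Lemma 1 in AGS. Boundedness of the kernel replaces bounded variation, and $A''$ is restricted only near zero. We do not use their assumptions on $\dot\Psi$, or the second derivatives and domination of $\Psi_n$ added in their Theorem 2. Convexity of $\Theta$ is implicit in their expansions along segments.

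Two of their hypotheses must be read as they are used. Their condition (iii) is printed with a supremum of the model density, but their proof applies it as a uniform lower bound on $\hat m$, which is our (iii). They also call $\dot\Psi_n$ positive definite. This has to refer to $-\Psi_n$, which gives the same roots. Indeed, take $t_n=(\lceil\sqrt n\rceil/n,0,\ldots,0)^\top$. Applying (6) at $t_n$ and at $0$ gives
$$
t_n^\top\{G_n(t_n)-G_n(0)\}=-t_n^\top It_n+o(1/n)<0
$$
for large $n$, so the positive sign is impossible when $u$ is the score.

**Remark 2.** The relation $u=\nabla_\theta\log m$ is used only for (4), and the equality of the two expressions for $I$ only for (1). Keep (R) for the model, and replace $u$ in (2) by any estimating function with mean zero at $\theta_0$ and the same differentiability and domination properties. Suppose that, at $\theta_0$, $B=-\mathbb E\dot u$ is positive definite and $V=\mathbb E uu^\top$ is finite. The same proof then gives both theorems, with covariance $B^{-1}VB^{-\top}$.

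Like Theorems 1 and 2 of AGS, this requires the population residual to vanish at the target value. We make no claim about part ii of their Corollary 1, whose target differs from the true parameter.

### 4.2 Equations with several roots

With residuals on the torus, $G_n$ is periodic in $\mu$, so (8) cannot hold over a full period. The definiteness assumption therefore restricts $\Theta$, both here and in AGS. The same expansion gives a local result without that assumption. The fixed point argument follows Aitchison and Silvey (1958).

**Corollary 1.** *Assume the conditions of Lemma 1, with a kernel that does not depend on $\theta$. Almost surely, (2) has solutions for all large $n$ that converge to $\theta_0$. Every strongly consistent sequence of solutions satisfies (7) and the conclusion of Theorem 2.*

*Proof.* Inequality (5) no longer involves $t$. Hence Lemmas 1 and 2 hold with $N$ in place of $\Gamma_n$. It follows that, almost surely,
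$$
t+I^{-1}G_n(t)=z_n+o(\rho_n)
$$
uniformly on the ball $|t-z_n|\le\rho_n$. For large $n$, the left side maps this ball into itself. It is also continuous there: $\hat m(y;\cdot)$ is continuous by Scheffé's lemma, the residuals are uniformly small, and $w$ is continuous near zero. By Brouwer's theorem, a continuous map of a closed ball into itself has a fixed point. This point solves (2) and lies within $2\rho_n$ of $\theta_0$.

For a strongly consistent sequence of solutions, take $t_n=\hat\theta_n$ in (6). This gives $|\hat\theta_n-z_n|=o(|\hat\theta_n-z_n|+\rho_n)$, which implies (7). The limit law follows as in Theorem 2. ∎

**Remark 3.** The corollary applies to the wrapped normal model with $\Sigma_0$ positive definite, with any bounded probability density on the torus as $K_H$ and any $A$ satisfying (iv). For small $N$, the density is positive and smooth on the compact set $\mathbb T^p\times N$. This gives (iii) and the bounds in (R). The identities in (R) follow by differentiating $\int m(y;\theta)\,dy=1$.

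To see that $I$ is nonsingular, suppose that the derivative of $m$ at $\theta_0$ in a direction $(a,S)$, with $S$ symmetric, vanishes identically. Differentiating the Fourier coefficients $\exp(\mathrm i\,j^\top\mu-j^\top\Sigma j/2)$ gives $j^\top a=j^\top Sj=0$ for all $j\in\mathbb Z^p$. Hence $a=0$ and $S=0$.

## Appendix: Existence of the solution in Theorem 1

We use the variational inequality argument of Hartman and Stampacchia (1966). Let $\Pi$ be the nearest point projection onto $N$. By Brouwer's theorem, the continuous map $\theta\mapsto\Pi(\theta+G_n(\theta))$ has a fixed point $\tilde\theta_n\in N$. The defining inequality of the projection gives
$$
(\tilde\theta_n-t)^\top G_n(\tilde\theta_n)\ge0\qquad\text{for all }t\in N. \tag{10}
$$
By (8), $\tilde\theta_n$ satisfies (9), which is the only property of $\hat\theta_n$ used to prove (7). Thus $\tilde\theta_n\to\theta_0$ almost surely. For large $n$ it is an interior point of $N$, and (10) then forces $G_n(\tilde\theta_n)=0$.
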